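# Quantile Screening with High-Dimensional Gaussian Autoregressive Predictors: The Gain from Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how serial dependence affects the ability to find the predictors of a conditional quantile. The predictors follow a reversible Gaussian VAR(1) with positive roots, and the responses are independent given the predictors. The conditional quantile is any Lipschitz function, subject to a two-sided density condition. No sparsity, functional form or marginal signal is assumed. With i.i.d. data and $p\ge n$, no procedure can screen even predictors of constant importance. With common autocorrelation $e^{-B}$ and $N=n/\log p$, the smallest importance that can be screened has exact minimax order $\min\{1,\sqrt{B/\log N}\}$ for $B\ge 2N^{-1/8}$. In this range stronger dependence therefore makes screening easier. The boundary is attained by thresholding a covariance computed from adjacent observations. Selection, which must also discard predictors that affect only other quantiles, is much harder. When the predictor law is known, the roots range over a fixed interval and $n^3\le p\le e^{\sqrt n}$, its boundary has exact order $(\log\log n)^{-1/2}$.

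*Keywords: variable screening; high-dimensional time series; conditional quantile; minimax boundary; growth-at-risk.*

## 1 Introduction

Growth-at-risk, a lower conditional quantile of output growth, has been a standard measure of macroeconomic risk since Adrian et al. (2019). Which series move it is disputed (Plagborg-Møller et al., 2020). The candidates outnumber the observations, many may have small effects, and the effect of one may change sign with the state of the others.

Variable screening is designed to shorten such a list of candidates. Fan and Lv (2008) rank predictors by correlation, Li et al. (2012) by distance correlation, He et al. (2013) by marginal quantile fits, and Ma et al. (2017) by quantile partial correlation. Their guarantees assume that every relevant predictor is visible to the chosen statistic. This can fail when a predictor acts through interactions. Without such an assumption one meets the curse of dimensionality. Comminges and Dalalyan (2012) show that nonparametric selection from i.i.d. data can handle only $O(\log n)$ relevant predictors.

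Screening has been extended to time series by Yousuf (2018), Yousuf and Feng (2018) and, for quantiles, Chen and Lee (2024). These papers retain the visibility assumption, and their error bounds deteriorate as dependence grows. Chen and Lee conclude that the degree of dependence influences how well screening works. Their bounds concern one statistic, and leave open how dependence changes what any procedure can find.

We answer this question for reversible Gaussian VAR(1) predictors with positive roots, a class containing both simulation designs of Chen and Lee. The responses are independent given the predictors, the conditional quantile is Lipschitz, and a two-sided density condition holds. Write $N=n/\log p$. There are three findings.

1. **Screening.** With common autocorrelation $e^{-B}$, $B\ge 2N^{-1/8}$ and $p\ge n$, the smallest importance that can be screened has exact order $\min\{1,\sqrt{B/\log N}\}$. It is a constant for i.i.d. data and tends to zero under any fixed positive autocorrelation. An explicit statistic attains it. Under an $l_1$ condition on the precision matrix, and over a narrower range of $B$, the predictor law need not be known.
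2. **Selection.** Suppose the predictor law is known and its roots lie in a fixed interval. Then the importances of all predictors can be estimated uniformly whenever $\log p=o(n)$. For $n^3\le p\le e^{\sqrt n}$, the worst-case boundary for selection without false positives has exact order $(\log\log n)^{-1/2}$.
3. **Linear models.** For $p\ge n^3$, the gain from dependence also occurs in linear quantile regression with nonsparse coefficients and error laws that depend on the predictors.

The source of the gain is that adjacent observations form an imperfect matched pair. They share part of a state that is too complex to estimate, and comparing them controls for it.

The closest earlier work is in learning theory. Bshouty et al. (2005) use correlated pairs from a random walk on the Boolean cube to estimate noise-weighted Fourier mass. Arpe and Mossel (2008) and Cornacchia et al. (2026) use such walks to learn functions of few variables efficiently. We take the idea of correlated pairs from that literature, and our screening statistic is a Gaussian version of the noisy influence (O'Donnell, 2014). The gains there are computational, since those classes are also learnable from polynomially many independent observations. Our gain is statistical. The new parts are the two boundaries, their lower bounds, and the arguments that reach a quantile when the rest of the conditional law has no smoothness.

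Section 2 gives the model and the procedure. Section 3 presents the theory, Section 4 treats the linear model, and Section 5 concludes. Proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean, operator or $L^2$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal N$ for a normal law. The function $H(y)=\frac12+\frac1\pi\arctan y$ is the Cauchy distribution function. Positive constants $c,C$ may change from line to line and never depend on $n$ or $p$. Limits are taken as $p\to\infty$ and $N\to\infty$.

## 2 Model Framework and SPC Screening Approach

We observe $\{Y_t,X_t\}_{t=1}^n$, where $Y_t$ is the outcome to be forecast at date $t$. The predictors $X_t\in\mathbb R^p$ form a stationary centered Gaussian process
$$X_{t+1}=\Phi X_t+\eta_{t+1},\qquad \operatorname{var}(X_t)=\Sigma,$$
with i.i.d. innovations. Given the whole predictor path, the $Y_t$ are independent with distribution functions $F(\cdot|X_t)$. Let $q(x)$ be the $\tau$-quantile of $F(\cdot|x)$.

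Draw $X\sim\mathcal N(0,\Sigma)$, and obtain $X^{(j)}$ by redrawing coordinate $j$ from its law given the other coordinates. The importance of predictor $j$ is
$$\Delta_j=E\left|H(q(X))-H(q(X^{(j)}))\right|.$$
This is an $L^1$ version of the total Sobol' index, based on conditional resampling as in Candès et al. (2018). The map $H$ limits the weight of the tails. For continuous $q$, we have $\Delta_j=0$ exactly when $q$ does not depend on $x_j$. Define
$$M_*=\{j:\Delta_j>0\},\qquad M(\epsilon)=\{j:\Delta_j\ge\epsilon\}.$$
*Screening* at level $\epsilon$ means finding a short list $\hat M\supset M(\epsilon)$. *Selection* at level $\epsilon$ means finding $\hat M$ with $M(\epsilon)\subset\hat M\subset M_*$.

Let $\Theta$ be the inverse covariance matrix of the $2p$-vector $\mathbf X_t=(X_t^\top,X_{t+1}^\top)^\top$, with columns $\theta_k$. Put
$$w_{t,j}=(\theta_j^\top\mathbf X_t)(\theta_{p+j}^\top\mathbf X_t)-\Theta_{j,p+j}.$$
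Up to scale, the two factors are the residuals of $X_{t,j}$ and of $X_{t+1,j}$ on the other entries of $\mathbf X_t$. We define the *serial partial covariance* (SPC) by
$$\Lambda_j=-\tfrac12E\left[\,|H(Y_{t+1})-H(Y_t)|\,w_{t,j}\right].$$
Fix $0<\nu\le1/4$.

**SPC Algorithm:**

1. For odd $t<n$, compute $w_{t,j}$ and clip it to $[-N^{1/7},N^{1/7}]$.
2. Let $\hat\Lambda_j$ be the average over these $t$ of $-\frac12|H(Y_{t+1})-H(Y_t)|$ times the clipped weight.
3. Return $\hat M=\{j:\hat\Lambda_j\ge N^{-\nu}\}$.

Given the weights, this takes $O(np)$ operations. The list does not depend on $\tau$. When $\Theta$ is unknown, we estimate it by the method of Cai et al. (2011).

**Feasible SPC Algorithm:**

1. Let $\hat S$ be the average of $\mathbf X_t\mathbf X_t^\top$ over odd $t<n$.
2. Let $\hat\theta_k$ minimize $\|\theta\|_1$ subject to $\|\hat S\theta-e_k\|_\infty\le N^{-2/5}$, where $e_k$ is the $k$th unit vector.
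3. Run the SPC algorithm with $\nu=1/8$, using the demeaned products $(\hat\theta_j^\top\mathbf X_t)(\hat\theta_{p+j}^\top\mathbf X_t)$ as weights.

## 3 Theory of Screening and Selection

### 3.1 Assumptions

**Assumption 3.1.** $\Sigma_{jj}=1$ for every $j$, and $\lambda_{\min}(\Sigma)\ge m>0$.

**Assumption 3.2.** $\Phi\Sigma$ is symmetric, and the eigenvalues of $\Phi$ lie in $[e^{-B},1-\delta]$ with $B<\infty$ and $\delta>0$.

**Assumption 3.3.** $|Eq(X)|\le L$, and $|q(x)-q(x')|\le L\|\Sigma^{-1/2}(x-x')\|$ for all $x,x'$.

**Assumption 3.4.** For all $x$ and $u$,
$$\underline f\min(|u|,1)\le\operatorname{sgn}(u)\{F(q(x)+u|x)-\tau\}\le\bar f|u|.$$

Let $\mathcal F$ be the class of conditional laws satisfying Assumptions 3.3 and 3.4. The positive numbers $\tau,m,L,\underline f,\bar f$ are fixed, and constants may depend on them. For the lower bounds we take $\bar f\ge1$ and $\underline f$ below a positive constant that depends only on $\tau$.

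**Remark 1.** Assumption 3.1 allows strong factors. Assumption 3.2 says that the predictor process is time-reversible with positive roots. It holds for $\Phi=\phi I$, $0<\phi<1$, with any $\Sigma$, and for independent predictors with different positive roots. Smaller $B$ means stronger dependence, as with the mixing rate in Chen and Lee (2024).

For $q(x)=x^\top\beta$, Assumption 3.3 says only that $\beta^\top\Sigma\beta\le L^2$, and then $\Delta_j\asymp|\beta_j|$. Assumption 3.4 holds if the conditional density is bounded above, and bounded below near the quantile. The rest of the law may depend on all predictors in any measurable way, and $Y_t$ needs no moments.

### 3.2 Screening under i.i.d. and dependent data

We begin with the i.i.d. benchmark, which is the case $B=\infty$ of Theorem 2 below.

**Theorem (i.i.d. data).** *Let $\Sigma=I$, $\Phi=0$ and $p\ge n$. There is a constant $c>0$ such that every list $\hat M$ of at most $n/\log n$ predictors satisfies $\inf_{F\in\mathcal F}P(M(c)\subset\hat M)\to0$.*

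Serial dependence removes this obstacle. In the next three results, $B$ and $\delta$ may vary with $n$.

**Theorem 1.** *Suppose Assumptions 3.1–3.4 hold with $\delta\ge N^{-\nu/2}$, and $\Theta$ is known. There is a constant $C$, independent of $B$ and $\delta$, such that for large $N$ the SPC algorithm satisfies*
$$P\left(M\left(C\sqrt{B/\log N}\right)\subset\hat M,\ \ |\hat M|\le\sqrt N\right)\ge1-2/p .$$

The theorem makes no assumption on the size of $\Lambda_j$. Lemma 3 in the appendix derives the bound
$$\Lambda_j\ge c\,\Delta_j^3\exp(-CB/\Delta_j^2),$$
so every predictor of the quantile is visible, however it enters. The guarantee survives estimation of $\Theta$.

**Proposition 3.1.** *Suppose Assumptions 3.1–3.4 hold with $\delta\ge N^{-1/16}$, and $\max_k\|\theta_k\|_1\le N^{1/20}$. Then the feasible algorithm satisfies the conclusion of Theorem 1, with probability at least $1-C/p$.*

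In the Toeplitz and one-factor designs of Chen and Lee (2024), the norms $\|\theta_k\|_1$ are bounded. We next show that no procedure can improve the order in Theorem 1.

**Theorem 2.** *Let $\Sigma=I$ and $\Phi=e^{-B}I$ with $0<B\le\infty$. Suppose $p\ge n^\eta$ for a fixed $\eta>0$, and let $d_n\le n$ with $d_n=o(p)$. There is a constant $c>0$, independent of $B$, such that every list $\hat M$ of size at most $d_n$ satisfies*
$$\inf_{F\in\mathcal F}P\left(M\left(c\min\{1,\sqrt{B/\log N}\}\right)\subset\hat M\right)\to0 .$$
*This holds even if $Y_t=q(X_t)+\varepsilon_t$ with i.i.d. normal errors of known law.*

Take $p\ge n$, the customary list size $\lfloor n/\log n\rfloor$, and $\nu=1/4$. Since $\Delta_j<1$, Theorems 1 and 2 show that the screening boundary for $\Sigma=I$ and $\Phi=e^{-B}I$ has exact order
$$\min\left\{1,\sqrt{\frac{B}{\log(n/\log p)}}\right\},\qquad 2N^{-1/8}\le B\le\infty .$$

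### 3.3 Selection under dependent data

The SPC list can contain predictors that affect other features of $F$ but not its $\tau$-quantile. To remove them we estimate $\Delta_j$ itself.

**Theorem 3.** *Suppose Assumptions 3.1–3.4 hold with $B$ and $\delta$ fixed, and $(\Phi,\Sigma)$ is known. There are estimators $\hat\Delta_j\ge0$ and a constant $C_1$ such that, for large $N$,*
$$P\left(\max_{j\le p}\left|\hat\Delta_j^{1/2}-\Delta_j^{1/2}\right|\le C_1(\log\log N)^{-1/4}\right)\ge1-2/p .$$
*Put $v_n=C_1^2(\log\log N)^{-1/2}$. On the same event, $M(5v_n)\subset\{j:\hat\Delta_j>v_n\}\subset M_*$.*

This slow order cannot be improved over the class.

**Theorem 4.** *Fix $0<\phi_1<\phi_2<1$, and let $\Sigma=I$ and $p\ge n^3$. There are diagonal matrices $\Phi$ with entries in $[\phi_1,\phi_2]$ and a constant $c>0$ such that every $\hat M$, even one that uses $\Phi$, satisfies*
$$\inf_{F\in\mathcal F}P\left(M\left(c(\log\log n)^{-1/2}\right)\subset\hat M\subset M_*\right)\le\tfrac12+o(1).$$

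Theorems 3 and 4 match when $n^3\le p\le e^{\sqrt n}$. In this range, screening at level $\epsilon$ requires $N$ to be exponential in $\epsilon^{-2}$, while selection requires it to be doubly exponential.

Consistency, without a rate, also holds for different roots with correlated innovations. Such processes are generally not reversible.

**Proposition 3.2.** *Suppose Assumptions 3.1, 3.3 and 3.4 hold. Let $X_t$ be sampled at integer times from $dX=-DX\,dt+\Omega^{1/2}dW$, where $W$ is a standard Brownian motion and $D$ is diagonal. Suppose $D$ and $\Omega$ are known, with eigenvalues in a fixed compact subset of $(0,\infty)$. Then there are estimators with $\max_j|\hat\Delta_j-\Delta_j|\to0$ in probability, uniformly over $\mathcal F$.*

## 4 Screening in Linear Quantile Regression

The functions used to prove Theorem 2 are nonlinear. The next result shows that dependence also helps when the quantile is linear.

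**Proposition 4.1.** *Let $\Sigma=I$, $\Phi=\phi I$ with $0\le\phi<1$, and $p\ge n^3$. Let $\mathcal F_{\rm lin}$ consist of the laws in $\mathcal F$ with $q(x)=x^\top\beta$. There is a constant $c>0$, independent of $\phi$, such that every list of size $o(p)$ satisfies*
$$\inf_{F\in\mathcal F_{\rm lin}}P\left(\left\{j:|\beta_j|\ge c\sqrt{1-\phi}/\log n\right\}\subset\hat M\right)\to0 .$$
*If the conditional densities must also be 1-Lipschitz, the same holds with threshold $c(1-\phi)(\log n)^{-3/2}$.*

For example, let $p\ge n^3$ and $\log p=n^{o(1)}$. With i.i.d. data, coefficients of size $c/\log n$ cannot be screened. With $\phi=1-n^{-\alpha}$ and $0<\alpha<1/8$, Theorem 1 and Proposition 4.1 place the boundary over $\mathcal F_{\rm lin}$ at $n^{-\alpha/2+o(1)}$.

## 5 Summary

For reversible Gaussian autoregressive predictors, serial dependence permits quantile screening without sparsity, a functional form or a marginal signal. We have determined the order of the screening boundary for $B\ge2N^{-1/8}$, and that of the selection boundary for roots in a fixed interval.

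The results are asymptotic and exclude feedback from the response to the predictors. We have not determined the screening boundary for roots closer to one, or the selection boundary when all roots are equal.

## Appendix A: Proofs

### A.1 Notation and auxiliary lemmas

Norms and inner products of functions refer to the Gaussian law. The gradient $\nabla$ is taken in the standardized variable $\Sigma^{-1/2}x$, while $\partial_j$ is the derivative in $x_j$. Let $g^{[k]}$ be the projection of $g$ on the $k$th Hermite chaos, and $g^{[\le K]}=\sum_{k\le K}g^{[k]}$. Write
$$F_y=F(y|\cdot),\quad Tg(x)=E[g(X_{t+1})|X_t=x],\quad E_jg=E[g(X)|X_{-j}],\quad R=\Sigma^{-1/2}\Phi\Sigma^{1/2}.$$

We use two standard facts (Janson, 1997). The operator $T$ acts on the $k$th chaos as the $k$th tensor power of $R^\top$, and $\|\nabla g^{[k]}\|^2=k\|g^{[k]}\|^2$. Under Assumption 3.2, $R$ is symmetric, so $T$ is self-adjoint with spectrum in $[e^{-Bk},(1-\delta)^k]$ on that chaos. The Gaussian Poincaré inequality gives $Eq(X)^2\le2L^2$ and
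$$E\{g(X)-g(X^{(j)})\}^2=2\|(I-E_j)g\|^2\le2\|\partial_jg\|^2. \tag{A.1}$$

**Lemma 1.** *Suppose $\|R\|\le1-\delta$. Let $\bar g$ be the average of a statistic $g$, with $|g|\le a$, over $k$ consecutive disjoint blocks of observations of equal length. Then $P(|\bar g-Eg|>x)\le2\exp\{-\delta kx^2/(4a^2)\}$.*

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Brackets denote commutators, and functions act as multiplication operators.

**Lemma 2.** *On a standard Gaussian space of any finite dimension, let $\mathcal L=\nabla^*A\nabla$ for a matrix $0\prec A\preceq I$, and let $\Pi_K=\chi(\sqrt{\mathcal L/K})$. For every bounded $L$-Lipschitz function $u$ and every Lipschitz $g$,*
$$\|[\Pi_K,u]\|\le\frac{CL}{\sqrt K},\qquad\|[[\Pi_K,u],u]\|\le\frac{CL^2}K,\qquad\|(I-\Pi_K)g\|\le\frac{2\|\nabla g\|}{\sqrt K}.$$

**Lemma 3.** *Under Assumptions 3.1–3.4, $\Lambda_j\ge0$ and $\sum_j\Lambda_j\le1/(m\delta)$. If $\Delta_j>0$, then $\Lambda_j\ge c\Delta_j^3\exp(-CB/\Delta_j^2)$, where $c$ and $C$ do not depend on $B$ or $\delta$.*

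The next lemma uses the operator representation of moments familiar from hidden Markov models (Hsu et al., 2012). A *word* for predictor $j$ is a number
$$\langle1,M_1U_1M_2\cdots U_{k-1}M_k1\rangle .$$
Here $M_i$ is multiplication by $E[g_i(Y_t)|X_t=\cdot\,]$ for a known function $g_i$ with $|g_i|\le1$. Each $U_i$ is a power $T^h$, except that at most one may be $T^hE_jT^{h'}$. All exponents are positive integers. The *span* of the word is one plus their sum.

**Lemma 4.** *Suppose $\|R\|\le1-\delta$ and $(\Phi,\Sigma)$ is known. Let $2\le W\le n$ be an integer. For each $j$, let $\vartheta_j$ be a known signed mixture of words of span at most $W$, with total absolute weight at most $W$. Then there are estimators such that*
$$P\left(\max_j|\hat\vartheta_j-\vartheta_j|>C/W+W^CN^{-1/2}\right)\le2/p,$$
*where $C$ depends only on $\delta$.*

**Lemma 5.** *For every odd $K\ge1$ there is a function $h$ on $\mathbb R$ that, under $\mathcal N(0,1)$, has $Eh^2=1$ and is orthogonal to all polynomials of degree below $K$. It satisfies $|h'|\le C\sqrt K$ and $|h(x)|\le C(1+x^2)$, with $C$ absolute.*

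### A.2 Proof of Lemma 1

The blocks form a stationary Markov chain. Two consecutive blocks are linked only through the last predictor vector of one and the first of the next. Hence the transition operator has norm $\lambda\le\|R\|$ on centered square-integrable functions. For a stationary chain with $\lambda<1$, Hoeffding's inequality in Fan et al. (2021, Theorem 1) bounds the probability by $2\exp\{-\frac{1-\lambda}{1+\lambda}\frac{kx^2}{2a^2}\}$. ∎

### A.3 Proof of Lemma 2

We use the wave-operator method of Cheeger et al. (1982). Put $d=A^{1/2}\nabla$. The operator $\mathcal D(g,h)=(d^*h,dg)$ is self-adjoint on pairs consisting of a function and a vector field. Multiplication by $u$ preserves its domain, and
$$[\mathcal D,u](g,h)=(-du\cdot h,\ g\,du).$$
This operator has norm at most $L$ and commutes with $u$. The identity
$$[e^{it\mathcal D},u]=i\int_0^te^{i(t-s)\mathcal D}[\mathcal D,u]e^{is\mathcal D}\,ds$$
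gives $\|[e^{it\mathcal D},u]\|\le L|t|$. Commuting the identity with $u$ once more gives $\|[[e^{it\mathcal D},u],u]\|\le L^2t^2$.

Write $\chi(\mathcal D/\sqrt K)=\int\hat\chi(t)e^{it\mathcal D/\sqrt K}dt$, where $\hat\chi$ decays rapidly. Since $\chi$ is even, this is a function of $\mathcal D^2=d^*d\oplus dd^*$, and it acts on the first component as $\Pi_K$. Integration gives the first two bounds. The third follows from $1-\chi(s)\le2|s|$. ∎

### A.4 Proof of Lemma 3

*Step 1: an identity.* For polynomials $g$ and $h$, Gaussian integration by parts (Price, 1958) gives
$$E[g(X_t)h(X_{t+1})w_{t,j}]=\sum_{k\ge1}\langle\partial_jg^{[k]},T\partial_jh^{[k]}\rangle .$$
By $L^2$ approximation, first in $g$ and then in $h$, this holds for bounded measurable functions. The right side vanishes if either function is constant. Also,
$$E\big[|H(Y_{t+1})-H(Y_t)|\ \big|\ \mathbf X_t\big]=\int\{F_y(X_t)+F_y(X_{t+1})-2F_y(X_t)F_y(X_{t+1})\}\,dH(y).$$
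Therefore
$$\Lambda_j=\int\sum_{k\ge1}\langle\partial_jF_y^{[k]},T\partial_jF_y^{[k]}\rangle\,dH(y),$$
and every term is nonnegative. The bound on $\sum_j\Lambda_j$ follows from $\sum_j\|\partial_jg^{[k]}\|^2\le k\|g^{[k]}\|^2/m$ and $k(1-\delta)^{k-1}\le1/\delta$.

Represent $(X,X^{(j)})$ by a standard Gaussian vector $Z\in\mathbb R^{p+1}$, consisting of the standardized $X_{-j}$ and the two standardized residuals of coordinate $j$. Put $D_y=F_y(X)-F_y(X^{(j)})$. Then $D_y^{[\le K]}=F_y^{[\le K]}(X)-F_y^{[\le K]}(X^{(j)})$, so (A.1) gives
$$\Lambda_j\ge\tfrac12e^{-BK}\int\|D_y^{[\le K]}\|^2dH(y). \tag{A.2}$$

*Step 2: a test function.* Let $q_1=q(X)$, and let $q_2$ be the median of $q_1-1$, $q(X^{(j)})$ and $q_1+1$. Both are $L$-Lipschitz in $Z$. Set
$$r=q_2-q_1,\qquad b=\tfrac14E|r|\ge\tfrac14\Delta_j,\qquad s=\max(r,b),\qquad u_i=y-q_i .$$
Exchangeability gives $Er_+=2b$. Assumption 3.4 implies
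$$D_y\ge\underline f\,r\ \text{ if }q_1<y<q_2,\qquad|D_y|\le C(|u_1|+|u_2|)\ \text{ for all }y. \tag{A.3}$$
For the second bound, note that $|u_1|+|u_2|\ge1$ whenever $q_2\ne q(X^{(j)})$.

Define $V_y=\min(u_1,-u_2)_+/s^2$. Since $\int V_y\,dy=r_+^2/(4s^2)$,
$$\int\langle V_y,D_y\rangle\,dy\ge\tfrac14\underline f\,E[r1\{r\ge b\}]\ge\tfrac14\underline f\,b. \tag{A.4}$$

Let $u$ be either $u_1$ or $u_2$, and write $\|g\|_*^2=\int\|g_y\|^2dy$. As a function of $y$, $V$ is supported on an interval of length $r_+$. On that interval $|u|\le s$, $V\le1/(2s)$ and $|\nabla V|\le3L/s^2$. Hence
$$\|V\|_*+\|\nabla(uV)\|_*\le Cb^{-1/2},\qquad\|uV\|_*+\|\nabla(u^2V)\|_*\le Cb^{1/2}. \tag{A.5}$$

*Step 3: reduction to low degree.* Apply Lemma 2 in the variable $Z$, with $A=I$ and $K\ge b^{-2}$. Write $\Pi=\Pi_K$ and $V'=(I-\Pi)V$. We have
$$uV'=(I-\Pi)(uV)+[\Pi,u]V,$$
$$u^2V'=(I-\Pi)(u^2V)+2[\Pi,u]uV-[[\Pi,u],u]V.$$
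To apply the lemma, clip $u$ at a level above one, which leaves $uV$ and $u^2V$ unchanged, and then let the level tend to infinity. With (A.5), this gives
$$\|uV'\|_*\le CK^{-1/2}b^{-1/2},\qquad\|u^2V'\|_*\le CK^{-1/2}b^{1/2}.$$
Since $\|(b+|u|)^{-1}\|_*^2=2/b$, the Cauchy–Schwarz inequality yields
$$\int E|uV'_y|\,dy\le\sqrt{2/b}\ \|(b+|u|)uV'\|_*\le CK^{-1/2}.$$
By (A.3), $\int|\langle V'_y,D_y\rangle|\,dy\le CK^{-1/2}$.

Choose $K=C_0/b^2$ with $C_0$ large. Then (A.4) gives $\int\langle\Pi V_y,D_y\rangle\,dy\ge\underline fb/8$. The function $\Pi V_y$ has degree at most $K$ and norm at most $\|V_y\|$, so
$$(\underline fb/8)^2\le\int\pi(1+y^2)\|V_y\|^2dy\ \int\|D_y^{[\le K]}\|^2dH(y).$$
The first factor is at most $C(1+Eq_1^2)/b\le C/b$. The second is therefore at least $cb^3$. Now use (A.2) and $b\ge\Delta_j/4$. ∎

### A.5 Proof of Lemma 4

By conditional independence and the Markov property, a word without $E_j$ equals $E\prod_ig_i(Y_{t_i})$, where the gaps between the dates are the exponents. If $U_i=T^hE_jT^{h'}$, use the gap $h+h'$ and insert the density $\ell(X_{t_i},X_{t_{i+1}})$ of this kernel with respect to $T^{h+h'}$. This density is known.

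Under the two kernels, the standardized pair is Gaussian with identity marginal covariances. The cross-covariances are $R^{h'}(I-vv^\top)R^h$ and $R^{h+h'}$, where $v$ is the unit vector along $\Sigma^{-1/2}e_j$. The two joint covariance matrices have spectra in $[\delta,2]$ and differ by a matrix of rank at most two. After a linear change of variables, $\ell$ is thus the density of $\mathcal N(0,\operatorname{diag}(\lambda_1,\lambda_2))$ with respect to $\mathcal N(0,I_2)$, with $\lambda_i\in[\delta/2,2/\delta]$. It follows that $E\ell^{1+\delta/4}\le C$.

Replacing $\ell$ by $\min(\ell,W^{8/\delta})$ changes each word by at most $CW^{-2}$. So $\vartheta_j$ is within $C/W$ of the mean of a statistic of $W$ consecutive observations that is bounded by $W^{1+8/\delta}$. Average it over blocks, and apply Lemma 1 and a union bound. ∎

### A.6 Proof of Lemma 5

Let $g$ be the $K$th Hermite function, that is, $e^{-x^2/2}$ times the degree-$K$ orthogonal polynomial for the weight $e^{-x^2}$. It has the required orthogonality. Put $\omega^2=2K+1$, so that $g''=(x^2-\omega^2)g$. The function is odd, and we scale it so that $g'(0)=\omega$.

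The function $g'^2+(\omega^2-x^2)g^2$ has derivative $-2xg^2$. Hence $|g'|\le\omega$ on $[0,\omega]$ and $|g|\le2$ on $[0,\omega/2]$. On $[\omega,\infty)$ the product $gg'$ increases to zero, so $g'^2$ decreases. Thus $|g'|\le\omega$ everywhere, and $|g(x)|\le\omega x\le2x^2$ for $x\ge\omega/2$.

Variation of constants gives $g(x)=\sin\omega x+O(1/\omega)$ on $[0,1]$. Therefore $\inf_KEg^2>0$, and we take $h=g/\|g\|$. ∎

### A.7 Proof of Theorem 1

The covariance matrix of $\mathbf X_t$ is at least $m\delta I$. So $w_{t,j}$ is a centered product of two normal variables with variances at most $N^{1/8}/m$. Clipping therefore causes a bias of at most $CN^{1/8}\exp(-cN^{1/56})$. Lemma 1, with blocks of length two, shows that with probability at least $1-2/p$,
$$\max_j|\hat\Lambda_j-\Lambda_j|\le CN^{1/7}(N\delta)^{-1/2}=o(N^{-1/4}). \tag{A.6}$$

Suppose $\Delta_j^2\ge C_*B/\log N$ with $C_*$ large. Since $B\ge\delta\ge N^{-\nu/2}$, Lemma 3 gives, for large $N$,
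$$\Lambda_j\ge c(\log N)^{-3/2}N^{-3\nu/4}N^{-\nu/8}\ge2N^{-\nu}.$$
Hence $j\in\hat M$. Conversely, every $j\in\hat M$ has $\Lambda_j\ge N^{-\nu}/2$. Lemma 3 then gives $|\hat M|\le2N^\nu/(m\delta)\le\sqrt N$. ∎

### A.8 Proof of Proposition 3.1

By polarization, each entry of $\hat S$ is a linear combination of two averages of squares of Gaussian sequences. These sequences have bounded variances, and their covariance matrices have norm at most $C/\delta$. Bernstein's inequality for weighted sums of independent $\chi^2_1$ variables shows that, with probability at least $1-C/p$, all entries of $\hat S-\Theta^{-1}$ are at most $C(N\delta)^{-1/2}\le CN^{-15/32}$ in absolute value.

On this event $\theta_k$ satisfies the constraint, so $\|\hat\theta_k\|_1\le N^{1/20}$. It follows that
$$(\hat\theta_k-\theta_k)^\top\hat S(\hat\theta_k-\theta_k)\le4N^{-7/20},\qquad|\theta_k^\top\hat S\theta_l-\Theta_{kl}|\le N^{-7/20}.$$
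Since $\Theta_{kk}\le N^{1/20}$, the Cauchy–Schwarz inequality bounds the average absolute error of the weights by $CN^{-3/20}$. Clipping is 1-Lipschitz, so each $\hat\Lambda_j$ changes by $o(N^{-1/8})$. The argument after (A.6) now applies with $\nu=1/8$. ∎

### A.9 Proof of Theorem 2

*The prior.* Let $K$ be the smallest positive odd integer with $K\ge(\log N)/B$, and take $h$ from Lemma 5. Put $k=\lceil6/\eta\rceil$. Form $k$ disjoint groups of size $p_0=\lfloor p/(2k)\rfloor$ from the first half of the predictors. Let $v_l(x)$ be the projection on the unit ball of the vector
$$2p_0^{-1/2}\big(h(x_i)\big)_{i\in\text{group }l}.$$
This map is $C\sqrt{K/p_0}$-Lipschitz.

Let $\Gamma$ be a $k$-linear form on $\mathbb R^{p_0}$ with i.i.d. standard normal coefficients. A union bound over $1/(2k)$-nets of the unit sphere shows that its supremum over unit vectors is at most $C\sqrt{p_0}$, with probability tending to one. On that event $u(x)=\Gamma(v_1(x),\dots,v_k(x))$ is $C\sqrt K$-Lipschitz.

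Draw $J$ uniformly from the second half of the predictors. With $\Psi$ the standard normal distribution function, set
$$q(x)=a\cos\{2\pi\Psi(u(x))+x_J\},\qquad a=c_0/\sqrt K .$$
Add i.i.d. normal errors with unit variance and $\tau$-quantile zero. For small $c_0$, the resulting law lies in $\mathcal F$ with prior probability tending to one. Whatever the value of the phase $2\pi\Psi(u)$, redrawing $x_J$ changes the cosine by at least a constant on average. Thus
$$\Delta_J\ge ca\ge c\min\{1,\sqrt{B/\log N}\}.$$

*The phases are nearly independent.* Consider the within-group averages $p_0^{-1}\sum_ih(X_{t,i})h(X_{t',i})$. Their means are one for $t=t'$. Otherwise they lie in $[0,N^{-|t-t'|}]$, because $h$ has no component of degree below $K$. All moments of $h$ are bounded uniformly in $K$. By Rosenthal's inequality with a large fixed exponent and a union bound, all these averages are within $p_0^{-1/3}$ of their means, with probability tending to one.

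Fix a predictor path with this property. Then every $v_l(X_t)$ is a unit vector, and $(u(X_t))_{t\le n}\sim\mathcal N(0,\Xi)$ with
$$\Xi_{tt'}=\prod_{l\le k}v_l(X_t)^\top v_l(X_{t'}).$$
Hence $\Xi_{tt}=1$, and $|\Xi_{tt'}|\le C(N^{-|t-t'|}+n^{-2})$ for $t\ne t'$. So $\|\Xi-I\|\to0$, and
$$\mathrm{KL}\{\mathcal N(0,\Xi),\mathcal N(0,I)\}\le\|\Xi-I\|_F^2\le Cn/N^2=C(\log p)/N .$$

*Conclusion.* If $\Xi$ is replaced by $I$, the phases are i.i.d. uniform. The responses are then independent of $J$, and $J\in\hat M$ has probability at most $2d_n/p$. The data processing inequality therefore gives
$$P(J\in\hat M\mid X_1,\dots,X_n)\le\frac{C(\log p)/N+\log2}{\log\{p/(2d_n)\}} .$$
If $p\le n^2$, the numerator is bounded and the denominator diverges. If $p>n^2$, the denominator is at least $\frac12\log p-\log2$. In both cases the bound tends to zero. Averaging over the predictor path completes the proof. ∎

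### A.10 Proof of Theorem 3

Let $K$ be a large integer and $\sigma=K^{-1/2}$. Apply Lemma 2 with $A=-B^{-1}\log R$, so that $T=e^{-B\mathcal L}$. Put $\Pi=\Pi_K$ and $\Pi'=\Pi_{4K}$. Then $\Pi'\Pi=\Pi$ and $\Pi1=1$.

Let $G_y$ be multiplication by $F_y-\tau$, and let $u_y$ be $y-q$ clipped to $[-1,1]$. Assumption 3.4 gives, pointwise,
$$u_y(F_y-\tau)\ge\underline fu_y^2,\qquad|F_y-\tau|\le C|u_y|.$$

*Step 1: a quadratic form that locates the quantile.* Define
$$Q_y=\Pi G_y\Pi'^2G_y\Pi+\sigma^2I .$$
We claim that for every $\xi\in L^2$,
$$c\|u_y\Pi\xi\|^2\le\langle\xi,Q_y\xi\rangle\le C\left(\|u_y\xi\|^2+\sigma^2\|\xi\|^2\right). \tag{A.7}$$
The upper bound follows from $\|G_y\Pi\xi\|\le C\|u_y\Pi\xi\|$ and Lemma 2. For the lower bound, put $\psi=\Pi\xi$. Then $(I-\Pi')u_y\psi=-[\Pi',u_y]\psi$, so
$$\underline f\|u_y\psi\|^2\le\langle u_y\psi,G_y\psi\rangle\le\|u_y\psi\|\,\|\Pi'G_y\psi\|+C\sigma\|\psi\|\,\|G_y\psi\| .$$
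Use $\|G_y\psi\|\le C\|u_y\psi\|$ and divide by $\|u_y\psi\|$.

*Step 2: approximating the level sets of $q$.* Define
$$\bar Q=\int Q_y^{-1}dH(y),\qquad\xi_y=Q_y^{-1}\bar Q^{-1}1,\qquad S_y=\int_{-\infty}^y\Pi\xi_z\,dH(z).$$
We have $\int\xi_y\,dH(y)=1$, and $Q_y\xi_y$ does not depend on $y$. Hence $\xi$ minimizes $\int\langle\xi_y,Q_y\xi_y\rangle\,dH(y)$ among all families that integrate to the constant function one. Compare it with the family $1\{|y-q|\le\sigma\}/\{2\sigma H'(y)\}$. Both sides of (A.7) together give
$$\int\|u_y\Pi\xi_y\|^2dH(y)\le C\sigma(1+Eq^2)\le C\sigma. \tag{A.8}$$

Fix $x$. Since $S_\infty=1$, the quantity $|S_y-1\{q\le y\}|$ is at most the integral of $|\Pi\xi_z|\,dH(z)$ over the half-line that starts at $y$ and points away from $q$. The square of the contribution from $|z-q|>1$ is at most $\int(u_z\Pi\xi_z)^2dH(z)$. For the remaining contribution, use $H'\le1$ and Hardy's inequality
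$$\int_0^\infty\Big(\int_s^\infty g\Big)^2ds\le4\int_0^\infty s^2g(s)^2ds$$
on each side of $q$. Taking expectations and using (A.8), we obtain
$$\int\|S_y-1\{q\le y\}\|^2dH(y)\le C\sigma .$$

By the equality in (A.1), $\Delta_j=2\int\|(I-E_j)1\{q\le y\}\|^2dH(y)$. Define $\tilde\Delta_j=2\int\langle S_y,(I-E_j)S_y\rangle\,dH(y)$. The triangle inequality gives
$$|\tilde\Delta_j^{1/2}-\Delta_j^{1/2}|\le CK^{-1/4}. \tag{A.9}$$

*Step 3: reduction to words.* Each of $\Pi$ and $\Pi'$ has the form $g(T)$, where $g:[0,1]\to[0,1]$ vanishes at zero and has Lipschitz constant at most $e^{CK}$. Replace $g$ by its Bernstein polynomial, of a degree $d\le e^{CK}$ large enough to make the error at most $e^{-K}$. This polynomial maps $[0,1]$ into itself and has no constant term. Its absolute coefficients sum to at most $3^d$.

The modified $Q_y$ still has spectrum in $[1/K,2]$. Replace its inverse by $\frac12\sum_{0\le i<K^2}(I-Q_y/2)^i$. The resulting $\bar Q$ has spectrum in $[1/2,K]$. Replace its inverse by $K^{-1}\sum_{0\le i<K^2}(I-\bar Q/K)^i$. Each truncation has error at most $Ke^{-K/2}$, and inversion is $K^2$-Lipschitz on these operators. Together the replacements change $\tilde\Delta_j$ by at most $K^Ce^{-K/2}$.

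Now expand the products. Every $G_y$, and the single $E_j$, has a positive power of $T$ on each side. Powers of $T$ at the ends can be dropped because $T1=1$. Each term contains $O(K^4)$ Bernstein polynomials. The result is therefore a known signed mixture of words, whose spans and total absolute weight are at most $W=\lceil\exp(e^{CK})\rceil$.

Take $K=\lfloor c\log\log N\rfloor$ with $c$ so small that $W=N^{o(1)}$. Lemma 4 estimates all $\tilde\Delta_j$ within $C/K$, with probability at least $1-2/p$. Let $\hat\Delta_j$ be the positive part of that estimate. With (A.9), this proves the first claim. The second follows by thresholding. ∎

### A.11 Proof of Theorem 4

We construct two priors, one with $\Delta_1=0$ and one with $\Delta_1\ge c(\log\log n)^{-1/2}$, under which the laws of the data are close in total variation. The first step is the moment-matching method of Lepski et al. (1999).

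*Step 1: matching autocovariances.* Let $d=\lceil3\log_2n\rceil$. Choose an integer $K\le C\log\log n$ with $\phi_2^K\le\frac12$ and $(\phi_1/\phi_2)^K\le1/(4d^2)$. Put $\mathcal I=[\phi_1^K,\phi_2^K]$.

For a polynomial $g$ of degree at most $d$, Markov's inequality on $[0,\phi_2^K]$ gives $\max|g'|\le2d^2\phi_2^{-K}\max|g|$. Hence $|g(0)|\le2\max_{\mathcal I}|g|$. By the Hahn–Banach and Carathéodory theorems, evaluation at zero is represented on these polynomials by a signed measure $\mu=\mu_+-\mu_-$ on $\mathcal I$. It has total variation at most two and at most $d+2$ atoms $z_l$. Thus
$$\int d\mu=1,\qquad\Big|\int z^k\,d\mu(z)\Big|\le2n^{-3}\quad\text{for all }k\ge1. \tag{A.10}$$

*Step 2: two hidden indices.* Assign to each atom a separate group of $p_0=\lceil n^{5/2}\rceil$ predictors with root $z_l^{1/K}$. No group contains predictor 1, and all unassigned predictors have root $\phi_1$.

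Let $h$ be the degree-$K$ Hermite polynomial, orthonormal under $\mathcal N(0,1)$, multiplied by $\chi(x/\log n)$. Then $h,h',h''$ are bounded by $n^{o(1)}$, and $Eh'^2=K+o(1)$. For standard normal variables $Z,Z'$ with correlation $\rho$, we have $Eh(Z)h(Z')=\rho^K+O(n^{-3})$. With i.i.d. standard normal $\gamma_i$, set
$$g_\pm(x)=\sum_l\left(\mu_\pm\{z_l\}/p_0\right)^{1/2}\sum_{i\in\text{group }l}\gamma_ih(x_i).$$

Let $e_t$ be further i.i.d. standard normal variables. Given the predictor path, the vectors
$$U^+=(g_+(X_t))_{t\le n},\qquad U^-=(g_-(X_t)+e_t)_{t\le n}$$
are centered Gaussian. By (A.10), the entries of their covariance matrices have means that differ by $O(n^{-3})$. Each entry has standard deviation at most $n^{o(1)}p_0^{-1/2}$. The Frobenius distance between the matrices therefore tends to zero in probability, and the second matrix is at least $I$. Hence the joint laws of the predictor path with $U^+$ and with $U^-$ are $o(1)$ apart in total variation.

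We now make the indices Lipschitz. With probability tending to one, the Hessian of $g_\pm$ has norm at most $1/n$ everywhere. Then $g_\pm$ is $4\sqrt K$-Lipschitz on the set
$$\{x:|\nabla g_\pm(x)|\le2\sqrt K,\ |g_\pm(x)|\le n\}.$$
To see this, use the Hessian bound for points within distance $2n$, and the bound on the values otherwise. By Chebyshev's inequality, all $X_t$ lie in this set with probability tending to one. Replace $g_\pm$ by a $4\sqrt K$-Lipschitz extension from the set that does not depend on $x_1$. The total variation distance remains $o(1)$.

*Step 3: the responses.* Put
$$\zeta=\tfrac12\sin x_1,\quad\kappa(U)=\tfrac12(e^{-1}+e\cos2U),\quad f_0=\tfrac15\min(\tau,1-\tau),\quad a=c_0/\sqrt K .$$
For $|y|\le2$ define
$$F^*(y|U,x_1)=\tau+f_0\left\{(1+\zeta\cos U)\,y-a(\cos U+\zeta\kappa(U))\right\}.$$
Spread the remaining lower and upper masses uniformly on $[-3,-2]$ and $[2,3]$. Draw $Y_t$ from $F^*(\cdot|U_t^\pm,X_{t,1})$. The same kernel is used under both priors, so the laws of the data are $o(1)$ apart.

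Under the minus prior, put $s=e^{-1/2}\cos g_-(x)$. Averaging over $e_t$ turns $\cos U$ into $s$ and $\kappa(U)$ into $s^2$. Thus, for $|y|\le2$,
$$F(y|x)=\tau+f_0(1+\zeta s)(y-as).$$
The quantile $as$ does not depend on $x_1$, so $\Delta_1=0$.

Under the plus prior, with $U=g_+(x)$,
$$q(x)=a\cos U+a\,\frac{\zeta\{\kappa(U)-\cos^2U\}}{1+\zeta\cos U}.$$
Hence $\Delta_1\ge ca\,E|\kappa(U)-\cos^2U|$. Given $\gamma$, the unmodified $g_+(X)$ is a sum of independent terms. With prior probability tending to one, these terms are uniformly negligible, their total variance lies in $[1/2,2]$, and the modification affects a set of probability $o(1)$. So $U$ is approximately normal. Since $\kappa-\cos^2$ is a nonzero trigonometric polynomial, $\Delta_1\ge ca$.

For small $c_0$, both priors give $\mathcal F$ probability tending to one. A successful $\hat M$ would distinguish them by whether it contains predictor 1. Its two average success probabilities therefore sum to at most $1+o(1)$. ∎

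### A.12 Proof of Proposition 3.2

The matrix $\Sigma=\int_0^\infty e^{-sD}\Omega e^{-sD}ds$ has eigenvalues bounded away from zero and infinity. The matrix $A=\Sigma^{-1/2}D\Sigma^{1/2}$ satisfies
$$\|A\|\le C,\qquad A+A^\top\succeq cI,\qquad\|e^{-zA}\|\le Ce^{-c\operatorname{Re}z}\quad(\operatorname{Re}z\ge0).$$
Hence $\|R\|=\|e^{-A}\|\le1-c$. Also $\|e^{-zA}\|\le1$ on a fixed connected domain $\mathcal U=\{|\arg z|<c\}\cup\{\operatorname{Re}z>C\}$.

The transition operator $T^s$ over time $s$ acts on each chaos by a tensor power of $e^{-sA^\top}$. So $s\mapsto\langle g,T^sh\rangle$ extends analytically to $\mathcal U$, with modulus at most $\|g\|\|h\|$. The same representation gives $E|q(X_s)-q(X_0)|^2\le Cs$.

Fix $s,\epsilon'>0$. We claim that there is a polynomial $P_0$, with no constant term and depending only on $s,\epsilon',\mathcal U$, such that
$$\|T^s-P_0(T)\|\le\epsilon'. \tag{A.11}$$
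Consider the bounded analytic functions on $\mathcal U$ that are real on the positive axis. If such a function vanishes at all positive integers, it is zero, by Carlson's theorem and connectedness. By Montel's theorem there is thus a $d$ such that $g(1)=\dots=g(d)=0$ implies $|g(s)|\le\epsilon'\sup|g|$. By the Hahn–Banach theorem, evaluation at $s$ is within $\epsilon'$ of a linear combination of the evaluations at $1,\dots,d$. This proves (A.11).

Now consider an ideal experiment. Record $k$ responses at spacing $s$, wait for time $s$, and redraw predictor $j$. Wait for time $s$ again, and record $k$ more responses at spacing $s$. Let $\hat q$ and $\hat q'$ be the sample $\tau$-quantiles of the two groups.

Given $\epsilon>0$, choose $k$ large and then $s$ small. The continuity bound, Assumption 3.4 and Hoeffding's inequality show that $E|H(\hat q)-H(\hat q')|$ is within $\epsilon$ of $\Delta_j$, uniformly in $j$, $p$ and $F$. Rounding each $H(Y)$ to a grid of mesh $\epsilon$ changes this by at most $2\epsilon$.

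The rounded expectation is a finite linear combination of expressions that have the form of words, with $T^s$ in place of integer powers. By (A.11) it is within $\epsilon$ of a finite combination of words. Apply Lemma 4 with a large fixed $W$, and then let $\epsilon\to0$ sufficiently slowly. ∎

### A.13 Proof of Proposition 4.1

Let the first $p_0=\lfloor p/2\rfloor$ coefficients be i.i.d. $\mathcal N(0,L^2/(4p_0))$, and let $U_t$ be their contribution to $q(X_t)$. Draw $J$ uniformly from the other predictors. Give it coefficient $b$, and set the remaining coefficients to zero.

Let $\Gamma=(\phi^{|t-t'|})_{t,t'\le n}$. Given the predictors, $U$ is centered Gaussian with covariance $\frac14L^2\Gamma^{1/2}\hat I\Gamma^{1/2}$. Here $\hat I$ is a normalized Wishart matrix with $E\|\hat I-I\|_F^2=n(n+1)/p_0\to0$. Up to $o(1)$ in total variation, we may therefore take $U\sim\mathcal N(0,\frac14L^2\Gamma)$ independently of the predictors.

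Let $f_0$ be the unit-variance normal density with $\tau$-quantile zero. Choose $\omega$ with $\omega^2$ between $C_0\log n/(1-\phi)$ and twice that value, and with $\sin(\omega\Psi^{-1}(\tau))=0$. The last condition makes $\int f_0(y)\sin(\omega y)\,dy=0$. Set $b=c_0/(\omega\sqrt{\log n})$.

Given $X_{t,J}=z$ with $|z|\le2\sqrt{\log n}$, let $Y_t-U_t$ have density
$$f_0(y)\{1+a_z\sin\omega y\}.$$
Integration by parts gives
$$\int_{-\infty}^yf_0(s)\sin(\omega s)\,ds=-\omega^{-1}f_0(y)\cos\omega y+O(\omega^{-2}).$$
So, for small $c_0$, there is an $a_z$ with $|a_z|\le C\omega b|z|\le\frac12$ for which the $\tau$-quantile of this density is exactly $bz$. For larger $|z|$ use the density $f_0(y-bz)$. The resulting law belongs to $\mathcal F_{\rm lin}$ with prior probability tending to one.

With probability tending to one, $|X_{t,J}|\le2\sqrt{\log n}$ for all $t$. The likelihood ratio of the responses against the model with all $a_z=0$ is then
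$$E\Big[\prod_{t\le n}\{1+a_{X_{t,J}}\sin\omega(Y_t-U_t)\}\ \Big|\ Y_1,\dots,Y_n\Big],$$
where the expectation is over $U$ in that model. The conditional law of $U$ is Gaussian with covariance $(4L^{-2}\Gamma^{-1}+I)^{-1}\succeq c(1-\phi)I$.

Expand the product, and write the sines as exponentials. A term with $k$ sines has expectation at most $\exp\{-c(1-\phi)\omega^2k\}\le n^{-2k}$ in absolute value, for large $C_0$. The likelihood ratio is thus within $(1+n^{-2})^n-1\to0$ of one. The comparison model does not depend on $J$, so $P(J\in\hat M)\to0$ for every list of size $o(p)$.

For the last claim take $b=c_0/(\omega^2\sqrt{\log n})$. Then $|a_z|\le1/\omega$, and all the densities are 1-Lipschitz. ∎
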